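\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\bm{1}}
\newcommand{\tail}{\bar{\Phi}}
\newcommand{\nn}{\bm{n}}
\newcommand{\dg}{\,d\gamma}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\theenumi}{\alph{enumi}}

\title{Optimal multi-fidelity estimators of failure probabilities:\\ Sharp exponents for importance sampling and splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
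\maketitle

\begin{abstract}
Low-fidelity models having correlation $R$ with a high-fidelity model reduce the variance of a mean estimate by the factor $1-R^2$. We determine the corresponding law for a failure probability $p\to0$, with Gaussian inputs of arbitrary dimension and with $R$ a pointwise correlation on the limit-state surface. There are two results. (1) For general nonlinear low-fidelity models, the minimax number of high-fidelity evaluations is $p^{-(1-R^2)+o(1)}$, and multi-fidelity importance sampling attains it. (2) For convex or affine low-fidelity limit states, it drops to $p^{-(1-R)/(1+R)}$, up to powers of $\log(1/p)$. No combination of low-fidelity biasing densities, control variates and estimated weights reaches the smaller exponent. We attain it with an unbiased ensemble splitting estimator that uses only pass/fail evaluations. It needs no knowledge of the control variate weights, no convexity of the high-fidelity model and no mixing assumption.
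\end{abstract}

{\small\noindent\textbf{Keywords.} multi-fidelity, rare-event simulation, importance sampling, control variates, splitting, minimax complexity}

\section{Introduction}

This paper determines how many high-fidelity evaluations are needed to estimate a small failure probability when correlated low-fidelity models are available. Monte Carlo needs about $1/p$ evaluations for a probability of size $p$. We find the power of $1/p$ that remains after the low-fidelity models have been used as well as possible.

Multi-fidelity sampling uses a cheap model in two main ways. Multi-fidelity importance sampling (MFIS) builds a biasing density from it~\cite{mfis,kramer}. Approximate control variates (ACV) subtract a weighted low-fidelity estimate, and the optimal weights multiply the variance by $1-R^2$~\cite{acv}. Pham and Gorodetsky~\cite{pham} combine the two for rare events. They estimate the weights from an ensemble of batches and, for Gaussian batches, bound the ensemble size that guarantees variance reduction in terms of $R$. Later work studies the cost of estimated weights further~\cite{dixon,mani}, and a recent review of reliability applications is~\cite{review}.

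These results compare particular estimators. They leave open what a given correlation is worth as the event becomes rarer, and whether another use of the same models could do much better. The questions that close~\cite{pham} point in this direction: how to derive the correlation from the underlying problem, how to use several low-fidelity models for biasing, and how much effort the biasing density deserves.

The single-fidelity literature offers guarantees of other kinds. Importance sampling has been analyzed under geometric conditions around a dominant design point~\cite{geois}. Splitting and subset simulation~\cite{kahn,au} adapt to the observed outputs. Their efficiency has been studied in large-deviation limits~\cite{dean} and through asymptotic variances~\cite{webber}. The closest complexity result we know is~\cite{tilting}, which shows that exact sampling from a Gaussian tilted by an $L$-Lipschitz function has dimension-free query cost $\exp((1/8+o(1))L^2)$. It anticipates the behavior of our second exponent as $R\to1$, as explained in Section~\ref{s:example}.

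Our primary contribution is Theorem~\ref{thm:main}, which gives the four exponents in Table~\ref{tbl}. It rests on three results:
\begin{itemize}
\item Proposition~\ref{pro:lower}: lower bounds for all estimators, even with unlimited low-fidelity computation;
\item Theorem~\ref{thm:mfis}: a biasing density that attains the exponent $1-R^2$ for general nonlinear low-fidelity models;
\item Theorem~\ref{thm:split}: an unbiased ensemble estimator that attains $(1-R)/(1+R)$ for convex low-fidelity models, with non-asymptotic bounds independent of the dimension.
\end{itemize}
A secondary contribution is Proposition~\ref{pro:hyper}, a weighted form of hypercontractivity that controls the variance of splitting on an arbitrary failure domain.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Low-fidelity models} & \textbf{Nonadaptive} (includes MFIS-ACV) & \textbf{Adaptive}\\
\midrule
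General & $1-R^2$ & $1-R^2$\\
Convex or affine & $1-R^2$ & $(1-R)/(1+R)$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/p$ in the minimax number of high-fidelity evaluations.}
\label{tbl}
\end{table}

Several ingredients are borrowed. The vector field that defines local correlation comes from the Malliavin--Stein method~\cite{np}, and controlling a flow through its Gaussian divergence goes back to Cruzeiro~\cite{cruzeiro}. Probing along an important direction is the idea of line sampling~\cite{line}. Splitting a stationary chain, and the martingale formula for its variance, are standard~\cite{webber}. Proposition~\ref{pro:hyper} combines Gross's inequality~\cite{gross} with Davies's exponential weights~\cite{davies}. Hiding a perturbation in a spherical cap is a common lower-bound device; see, e.g.,~\cite{zhou}.

Section~\ref{s:background} defines the problem. Section~\ref{s:cost} states the optimal costs, and Section~\ref{s:estimators} constructs the estimators. Section~\ref{s:example} gives an analytical example, and Section~\ref{s:conclusions} concludes. The longer proofs are in the appendices.

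\section{Background}
\label{s:background}

Let the input $Z$ have the standard Gaussian law $\gamma$ on $\reals^d$, and let $\tail$ be the standard normal tail function. The Ornstein--Uhlenbeck semigroup is
\[
T_tf(z)=\E f\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z\big).
\]
It is self-adjoint on $L^2(\gamma)$ and has generator $\mathcal{L}f=\Delta f-z\cdot\nabla f$.

\subsection{Rare-event estimation}
The high-fidelity limit state $g_0$ is $C^1$, with $\nabla g_0\ne0$ on $\{g_0=0\}$. The failure domain is $\G=\{g_0<0\}$, its inward unit normal is $\nn=-\nabla g_0/|\nabla g_0|$, and the goal is to estimate $P_f=\gamma(\G)$. We write
\[
p=e^{-\beta^2/2},\qquad \beta\ge2,
\]
for a given upper bound on $P_f$, and seek an error that is a small fraction of $p$. Corollary~\ref{cor:relative} treats relative error when the size of $P_f$ is unknown.

\subsection{Local correlation}
The low-fidelity limit states $g_1,\ldots,g_M$ give control variates $X_i=\E g_i-g_i$, which are large on the failure side. Let $X=(X_1,\ldots,X_M)$. For $u\in\reals^M$ define
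\begin{equation}
\psi_u=\int_0^\infty T_t(u\cdot X)\,dt,\qquad \xi_u=\nabla\psi_u,\qquad\text{so that}\qquad z\cdot\xi_u-\operatorname{div}\xi_u=u\cdot X.
\label{e:field}
\end{equation}

\begin{assumption}\label{a:lf}
For every $u$, the function $\psi_u$ is $C^2$ and satisfies~\eqref{e:field}, and for a constant $\Lambda\ge1$,
\[
\E e^{u\cdot X}\le e^{|u|^2/2},\qquad \sup_z|\xi_u(z)|\le\Lambda|u|.
\]
\end{assumption}

The first inequality fixes the scale of the models. For jointly Gaussian outputs it holds after whitening. The remaining conditions hold if $X$ is smooth and $\Lambda$-Lipschitz, since $\nabla T_t=e^{-t}T_t\nabla$. By Gaussian concentration, every smooth Lipschitz family satisfies Assumption~\ref{a:lf} after rescaling.

For a Lipschitz $g_0$, integration by parts gives
\[
\mathbb{C}\mathrm{ov}\Big[g_0,\sum_i\alpha_ig_i\Big]=\E\big[\,|\nabla g_0|\;\nn\cdot\xi_\alpha\big].
\]
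Thus $\nn\cdot\xi_\alpha$ is a pointwise version of the correlation between the high-fidelity model and the combination of low-fidelity models with weights $\alpha$.

\begin{definition}\label{d:corr}
Let $0<R\le1$. The model $g_0$ has \emph{local correlation at least $R$} if, for some unit vector $\alpha\in\reals^M$,
\begin{equation}
\nn(z)\cdot\xi_\alpha(z)\ge R\qquad\text{for all }z\in\partial\G.
\label{e:corr}
\end{equation}
It belongs to the \emph{convex class} if $\alpha$ can be chosen so that, in addition, $\sum_i\alpha_ig_i$ is convex.
\end{definition}

The estimator does not know $\alpha$, and $g_0$ is never required to be convex. Affine low-fidelity models always give the convex class, and their fields $\xi_u$ are constant. If $g_0$ is also affine and $X$ is whitened, the largest valid $R$ is exactly the multiple correlation coefficient of control variate theory. The ordinary correlation cannot replace~\eqref{e:corr}: Appendix~\ref{app:lower} gives limit states whose Pearson correlation tends to one and which still require $p^{-1+o(1)}$ evaluations.

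\subsection{Estimators and their cost}
An estimator may use randomness and any amount of low-fidelity computation. Its cost is the number of points at which it evaluates $g_0$. It is \emph{nonadaptive} if it chooses all these points before seeing any high-fidelity value. Its output may be any function of the data. This class contains MFIS with any low-fidelity biasing density. It also contains the ensemble MFIS-ACV estimators of~\cite{pham}, however the weights are estimated. An \emph{adaptive} estimator may use earlier values to choose later points.

An estimator $\Q$ \emph{succeeds} if $\mathbb{P}(|\Q-P_f|\le p/100)\ge2/3$ for every $g_0$ with local correlation at least $R$ and $P_f\le p$. Let $N_{\rm na}(p)$ be the least $N$ such that, for every $d$ and every family satisfying Assumption~\ref{a:lf}, some nonadaptive estimator succeeds with at most $N$ evaluations. Define $N_{\rm ad}(p)$ in the same way for adaptive estimators. A superscript ${\rm c}$ means that success is required only on the convex class.

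\section{Optimal sampling cost}
\label{s:cost}

Throughout the rest of the paper,
\[
\kappa=\frac{1-R}{1+R}.
\]
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $o(\cdot)$, depend only on $R$, $M$ and $\Lambda$.

\begin{theorem}\label{thm:main}
Fix $0<R<1$, $M\ge1$ and $\Lambda\ge2$.
\begin{enumerate}
\item As $p\to0$, each of $N_{\rm na}(p)$, $N_{\rm ad}(p)$ and $N^{\rm c}_{\rm na}(p)$ equals $p^{-(1-R^2)+o(1)}$.
\item For all sufficiently small $p$,
\[
c\,\beta^{-1}p^{-\kappa}\le N^{\rm c}_{\rm ad}(p)\le C\beta^{4M+9}p^{-\kappa}.
\]
\end{enumerate}
The upper bounds use only the sign of $g_0$. The lower bounds hold even if each evaluation returns all derivatives of $g_0$.
\end{theorem}

The two exponents differ by the factor $(1+R)^2$. For highly correlated convex models, the optimal cost is therefore about the fourth root of the best MFIS-ACV cost. The lower bounds are collected in the next proposition.

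\begin{proposition}\label{pro:lower}
In the setting of Theorem~\ref{thm:main}, let $p$ be sufficiently small.
\begin{enumerate}
\item For the affine models $X_i=z_i$ and any $d\ge M+\beta^4$, every successful estimator has cost at least $c\beta^{-1}p^{-\kappa}$.
\item For the same models, every successful nonadaptive estimator has cost at least $p^{-(1-R^2)}e^{-C\beta}$.
\item There are a dimension $d$ and a smooth family satisfying Assumption~\ref{a:lf} for which every successful estimator has cost at least $p^{-(1-R^2)}e^{-C\beta}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $N_{\rm ad}$ and $N^{\rm c}_{\rm na}$ are at most $N_{\rm na}$. Part a therefore follows from Proposition~\ref{pro:lower}b--c and Theorem~\ref{thm:mfis} below. The lower bound in part b is Proposition~\ref{pro:lower}a. For the upper bound, apply Theorem~\ref{thm:split} with $K=6\cdot10^4\cdot34m$, and abort if the cost would exceed six times its stated bound. By the Chebyshev and Markov inequalities, the probability of an error or an abort is at most $1/6+1/6$. The cost is $O(m^2J^2p^{-\kappa})=O(\beta^{4M+8}(\log\beta)^2p^{-\kappa})$.
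\end{proof}

\section{Multi-fidelity estimators with optimal cost}
\label{s:estimators}

\subsection{Importance sampling estimator}
In one experiment, \cite{pham} varies the threshold at which the low-fidelity biasing distribution is built. Our first estimator places that threshold just below $R\beta$ and then slightly enlarges the resulting event. Define
\begin{equation}
A=\{|X|\ge R\beta-\beta^{4/5}\},\qquad V=T_{\beta^{-5/2}}\one_A,\qquad D=\{V>e^{-2\beta}\}.
\label{e:bias}
\end{equation}
These objects depend only on the low-fidelity models. Draw $Z^{(1)},\ldots,Z^{(N)}$ independently from $\gamma$ conditioned on $D$, and set
\[
\Q^{\rm IS}_N=\frac{\gamma(D)}{N}\sum_{i=1}^N\one_\G(Z^{(i)}).
\]
If $\gamma(D)=0$, set $\Q^{\rm IS}_N=0$.

\begin{theorem}\label{thm:mfis}
Suppose that Assumption~\ref{a:lf} holds, $g_0$ has local correlation at least $R$, and $P_f\le p$. For sufficiently small $p$,
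\[
\gamma(\G\setminus D)\le C\beta^{-1/20}p,\qquad \gamma(D)\le p^{R^2}e^{C\beta^{9/5}}.
\]
Consequently, $\Q^{\rm IS}_N$ succeeds with $N=p^{-(1-R^2)}e^{O(\beta^{9/5})}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mfis}.
\end{proof}

\subsection{Ensemble splitting estimator}
The second estimator uses the low-fidelity models to measure how far a sample is from failure. Let $\Psi_u(z)$ be the solution at time one of $\dot z=\xi_u(z)$ started from $z$. For affine models, $\Psi_u$ is a translation. Define the grid
\[
\mathcal{U}=\Big\{u\in\tfrac{1}{\Lambda\beta\sqrt M}\,\mathbb{Z}^M:\ |u|\le\beta\Big\},\qquad J=|\mathcal{U}|\le(3\Lambda\sqrt M\beta^2)^M,
\]
and the score and target mass
\begin{equation}
b(z)=\max\Big(\{(1-R)\beta\}\cup\{\beta-R|u|:\ u\in\mathcal{U},\ \Psi_u(z)\in\G\}\Big),\qquad w(z)=e^{-b(z)^2/2}.
\label{e:score}
\end{equation}
Computing $w(z)\in[p,1]$ takes $J$ pass/fail evaluations. Set
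\[
\tau=\beta^{-4},\qquad m=\lceil2\beta^4\log\beta\rceil.
\]

\paragraph{Algorithm 1 (ensemble splitting).} Repeat steps 1--3 independently for $j=1,\ldots,K$.
\begin{enumerate}
\item[1.] Start with one particle of mass $1$ at a position drawn from $\gamma$.
\item[2.] Do the following $m$ times. Replace each particle, with position $z$ and mass $\omega$, by $\lfloor\omega/w(z)+U\rfloor$ children, where $U$ is uniform on $[0,1)$. Give each child the mass $w(z)$ and the position $e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,Z'$, where $Z'\sim\gamma$. All draws are independent.
\item[3.] Let $\Q_j$ be the total mass of the final particles that lie in $\G$.
\end{enumerate}
Return the ensemble average $\bar\Q_K=K^{-1}\sum_j\Q_j$.

\subsection{Properties of the ensemble estimator}

\begin{theorem}\label{thm:split}
Let Assumption~\ref{a:lf} hold, and let $\beta\ge2$ and $0<R\le1$.
\begin{enumerate}
\item For every measurable $\G$, the estimator $\bar\Q_K$ is unbiased.
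\item If $P_f\le p$, its expected cost is at most $Km(J+1)^2p^{-\kappa}$.
\item If, in addition, $g_0$ is in the convex class with local correlation at least $R$, then
\[
\Var[\bar\Q_K]\le\frac{34\,m\,p^2}{K}.
\]
\end{enumerate}
\end{theorem}

Thus $K\ge34m/\varepsilon^2$ guarantees a root mean squared error of at most $\varepsilon p$. Parts a and b do not require the assumed $R$ to be correct. When $R$ is unknown, one can therefore use the smallest value that the budget allows.

The proof in Appendix~\ref{app:split} uses two propositions. The first says that the low-fidelity flows cannot add much probability to a set, while one of them reaches the failure domain quickly.

\begin{proposition}\label{pro:flow}
Let Assumption~\ref{a:lf} hold, and let $0<\gamma(\G)\le p$.
\begin{enumerate}
\item For $|u|\le\beta$, we have $\gamma(\Psi_u^{-1}(\G))\le e^{-(\beta-|u|)^2/2}$.
\item In the convex class, $b(z)\ge\beta-\dist(z,\G)-2/\beta$ for every $z$.
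\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

The second bounds the variance contributed by each generation. It involves the function
\[
I(x)=x\sqrt{2\log(1/x)},\qquad I(0)=0,
\]
which is concave on $[0,1]$ and increasing on $[0,e^{-1/2}]$.

\begin{proposition}[Weighted hypercontractivity]\label{pro:hyper}
Let $v:\reals^d\to(0,1]$ be Lipschitz and bounded away from zero, with $|\nabla v|\le I(v)$ almost everywhere. Let $h\ge0$ be bounded, with $\int h\dg=1$. Then, for all $t\ge0$,
\[
\int v\,(T_th)^2\dg\le\Big(\int v\,h^2\dg\Big)^{e^{-t}}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hyper}.
\end{proof}

Finally, the size of $P_f$ need not be known in advance.

\begin{corollary}\label{cor:relative}
Let Assumption~\ref{a:lf} hold and let $\varepsilon,\delta\in(0,1)$. There is an estimator with the following property for every $g_0$ in the convex class with local correlation at least $R$ and $0<P_f\le e^{-2}$. With probability at least $1-\delta$, it has error at most $\varepsilon P_f$ and cost at most
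\[
C\varepsilon^{-2}\log(2/\delta)\,\big(\log(1/P_f)\big)^{2M+6}\,P_f^{-\kappa}.
\]
\end{corollary}
\begin{proof}
For $j=0,1,\ldots$, let $p_j=e^{-2}2^{-j}$ and $\delta_j=\delta/(j+2)^2$. At stage $j$, run Algorithm 1 with $p=p_j$ and $K=\lceil Cm/\varepsilon^2\rceil$, aborting at six times the bound of Theorem~\ref{thm:split}b. Let $\hat P_j$ be the median of $O(\log(1/\delta_j))$ such runs. If $P_f\le p_j$, then $|\hat P_j-P_f|\le\varepsilon p_j/8$ except with probability $\delta_j$. Stop and return $\hat P_j$ once $\hat P_j\ge3p_j/8$.

Exclude these exceptional events, whose total probability is at most $\delta$. Continuing past stage $j$ implies $P_f\le p_{j+1}$, so every stage that is run has $p_j\ge P_f$. Stopping implies $P_f\ge p_j/4$, which gives the error bound. Summing the costs of the $O(\log(1/P_f))$ stages gives the cost bound.
\end{proof}

\section{Analytical example}
\label{s:example}

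The first example of~\cite{pham} has affine models that differ in their thresholds. Add an arbitrary $C^1$ discrepancy $f$ depending on all inputs:
\[
g_1(z)=l_1-z_1,\qquad g_0(z)=l_0-z_1+f(z),\qquad |\nabla f|\le S<1.
\]
Here $\xi_1$ is the first coordinate vector, and $\nn$ makes an angle of at most $\arcsin S$ with it. Hence~\eqref{e:corr} holds with $R=\sqrt{1-S^2}$, whatever the two thresholds are. The hard instances for Proposition~\ref{pro:lower}a--b have this form after multiplication by $R^2$, so both exponents are sharp within this family. For $S=0.6$ we have $R=0.8$. The exponents of Monte Carlo, the best nonadaptive estimator and Algorithm 1 are then $1$, $0.36$ and $1/9$.

In this example $\G=\{z_1>\varphi(z_2,\ldots,z_d)\}$ for an $(S/R)$-Lipschitz function $\varphi$, so $P_f=\E\tail(\varphi)$. Formally linearizing $\log\tail$ at $\beta$ gives a Gaussian tilt with Lipschitz constant $L=\beta S/R$. The cost $e^{L^2/8}$ of~\cite{tilting} then corresponds to the exponent $(1-R^2)/(4R^2)$. This agrees with $\kappa$ to first order as $R\to1$, and is strictly larger for every $R<1$.

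\section{Conclusions}
\label{s:conclusions}

For rare events, the control variate factor $1-R^2$ becomes the exponent of the sampling cost. Importance sampling attains this exponent with several nonlinear low-fidelity models and unknown weights. Neither control variates nor more work on the biasing density can lower it in the worst case. For convex low-fidelity models, adaptive sampling lowers it to $(1-R)/(1+R)$, and no further.

These are statements about exponents, and we report no numerical experiments. The lower-order factors are large and have not been optimized. Low-fidelity computation is treated as free and exact, although for affine models it amounts only to knowing their gradients. For a particular nonlinear pair of models, the local correlation may also be a conservative measure of agreement. Reducing the lower-order factors and charging for the low-fidelity flows are natural next problems.

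\appendix
\numberwithin{equation}{section}

\section{Useful Gaussian inequalities}
\label{app:tools}

We use the following published facts. Here $\operatorname{Per}$ denotes Gaussian perimeter.
\begin{itemize}
\item[(G1)] Logarithmic Sobolev inequality~\cite{gross}. If $F$ is Lipschitz and $H=\int F^2\dg$, then $\int F^2\log F^2\dg-H\log H\le2\int|\nabla F|^2\dg$.
\item[(G2)] Concentration~\cite{ledoux}. If $f$ is $L$-Lipschitz, then $\E e^{s(f-\E f)}\le e^{s^2L^2/2}$.
\item[(G3)] Isoperimetry~\cite{ledoux}. If $\gamma(E)=\tail(x)$, then $\operatorname{Per}(E)\ge(2\pi)^{-1/2}e^{-x^2/2}\ge x\gamma(E)$.
\item[(G4)] Ledoux's inequality~\cite[Ch.~8]{ledoux}. We have $\int_{E^c}T_t\one_E\dg\le(2\pi)^{-1/2}\arccos(e^{-t})\operatorname{Per}(E)$, which is at most $\sqrt{2t}\operatorname{Per}(E)$.
\item[(G5)] Spherical caps~\cite{ball}. If $\theta$ is uniform on the unit sphere of $\reals^k$ and $s>0$, then $\mathbb{P}(\theta_1\ge s)\le e^{-ks^2/2}$.
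\end{itemize}
For $x\ge1$ and $s\ge0$ we also use the standard bounds
\[
cx^{-1}e^{-x^2/2}\le\tail(x)\le\tfrac12e^{-x^2/2},\qquad \tail(x+s)\le e^{-xs}\tail(x).
\]
Finally, if $\E e^{sW}\le e^{s^2/2}$ for all $s>0$, then every event $E$ satisfies
\begin{equation}
\E[W\one_E]\le I(\mathbb{P}(E)).
\label{e:mean}
\end{equation}
Indeed, Jensen's inequality gives $\E[W\mid E]\le s/2+s^{-1}\log(1/\mathbb{P}(E))$, and we minimize over $s$.

\section{Proof of Proposition~\ref{pro:lower}}
\label{app:lower}

\paragraph{Reduction to a search problem.}
Suppose a random index $\theta$ determines two admissible models $g^{0,\theta}$ and $g^{1,\theta}$, with failure probabilities in $[0,p/20]$ and $[p/4,p]$, respectively. Suppose they agree outside a closed set $E_\theta$, and $\mathbb{P}(z\in E_\theta)\le q$ for every fixed $z$. Then a successful nonadaptive estimator has cost
\begin{equation}
N\ge1/(3q).
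\label{e:search}
\end{equation}
The same holds for adaptive estimators if $g^{0,\theta}$ does not depend on $\theta$.

To see this, run the estimator on both models with the same random seed. In either case, the points queried on $g^{0,\theta}$ are independent of $\theta$. With probability at least $1-Nq$ none lies in $E_\theta$, and the two runs then coincide. One output cannot be accurate for both models, so $2/3+2/3\le1+Nq$.

Below, $\beta$ is large, $S=\sqrt{1-R^2}$, and $a$ is defined by $\tail(a)=p/3$. Then $\beta-1\le a\le\beta$ and $e^{a^2/2}\ge c/(\beta p)$.

\paragraph{A hidden direction.}
For parts a and b, let $y\in\reals^k$ consist of the last $k=d-M\ge\beta^4$ coordinates. Let $\Pi$ be the metric projection onto the ball of radius $\varrho$, where
\[
\varrho^2=k+3\sqrt k+4\beta^2\le k(1+7\beta^{-2}).
\]
For a uniform unit vector $\theta$, the function $\zeta(y)=\theta\cdot\Pi y$ is $1$-Lipschitz and at most $(\theta\cdot y)_+$. By (G5), for fixed $y$ and $0<t\le\beta$,
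\begin{equation}
\mathbb{P}(\zeta(y)\ge t)\le e^{-kt^2/(2\varrho^2)}\le e^{7/2}e^{-t^2/2}.
\label{e:cap}
\end{equation}
The half-space $\mathcal{H}=\{Rz_1+S\theta\cdot y>a\}$ has probability $p/3$. The part of $y$ orthogonal to $\theta$ is independent of $(z_1,\theta\cdot y)$. By Chebyshev's inequality, its squared norm is at most $k+3\sqrt k$ with probability at least $7/9$. Also $\gamma(|\theta\cdot y|>2\beta)\le p^4$. Hence
\begin{equation}
\gamma(\mathcal{H}\cap\{|y|\le\varrho\})\ge\tfrac79(p/3-p^4)>p/4.
\label{e:large}
\end{equation}

We use models $g^i=\varphi_i(\zeta(y))-z_1$, where $\varphi_0$ and $\varphi_1$ are $(S/R)$-Lipschitz and agree below some $t$. To make them smooth, convolve $\varphi_i\circ\zeta$ with a radial mollifier of arbitrarily small radius. This preserves the Lipschitz constant and the strict probability bounds below, and changes $t$ arbitrarily little. The smoothed models satisfy~\eqref{e:corr} with $\alpha=(1,0,\ldots,0)$, because the first component of $\nn$ is at least $(1+S^2/R^2)^{-1/2}=R$.

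\paragraph{Part a.}
Let $a'=a+2/a$, and set
\[
\varphi_0(\zeta)=a',\qquad \varphi_1(\zeta)=\min\{a',(a-S\zeta)/R\},\qquad t=(a-Ra')/S>0.
\]
The first model does not depend on $\theta$, and its failure probability is $\tail(a')\le e^{-2}p/3<p/20$. The second failure domain contains the set in~\eqref{e:large}. It is contained in $\{z_1>a'\}\cup\mathcal{H}$, so its probability is less than $p$. Since $t=\sqrt\kappa\,a-2R/(Sa)$ and $\sqrt\kappa=S/(1+R)$, we have $t^2\ge\kappa a^2-2$. Now~\eqref{e:search} and~\eqref{e:cap} give $N\ge c(\beta p)^{-\kappa}\ge c\beta^{-1}p^{-\kappa}$.

\paragraph{Part b.}
Set
\[
t=Sa-4,\qquad \varphi_1(\zeta)=(a-S\zeta_+)/R,\qquad \varphi_0(\zeta)=\varphi_1(\min\{\zeta,t\}).
\]
Both failure domains lie in the union of $\mathcal{H}$ and its reflection across $\{\theta\cdot y=0\}$. With~\eqref{e:large}, this puts the failure probability of $g^1$ in $(p/4,2p/3]$.

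On the failure domain of $g^0$ we also have $z_1>(a-St)/R\ge Ra+4S$. Write $z_1=RW+SW'$, where $W=Rz_1+S\theta\cdot y$ and $W'=Sz_1-R\theta\cdot y$ are independent standard normals. If $z_1>Ra+4S$, then $W>a+2S$ or $W'>2$. The failure probability of $g^0$ is therefore at most
\[
2\,\mathbb{P}(W>a,\ z_1>Ra+4S)\le\tfrac{2p}{3}\big(e^{-2Sa}+\tail(2)\big)<p/20.
\]
Hence $N\ge ce^{t^2/2}\ge p^{-S^2}e^{-C\beta}$.

\paragraph{Part c.}
We construct a low-fidelity model with many failure modes, of which the high-fidelity model has at most one. It suffices to take $M=1$, since further models can be additional independent coordinates. Put $a_0=a-3$. The dimension $d$ is chosen below.

Fix a smooth convex function $r$ with $r(t)=0$ for $t\le0$ and $r(t)=t-\frac12$ for $t\ge1$. It satisfies
\[
0\le r'\le1,\qquad r(t)\ge t-\tfrac12,\qquad |r(t)-tr'(t)|\le\tfrac12,\qquad (r')^2\le2\|r''\|_\infty\,r.
\]
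For $1\le j\le d$ define
\[
r_j=r(z_j-a_0),\qquad \ell_j=\Big(1+\sum_{i\ne j}r_i^2\Big)^{1/2},\qquad f_j=z_j-a_0-\ell_j.
\]
Then $1\le|\nabla f_j|\le\sqrt2$. On $E_j=\{f_j\ge1\}$, the coordinate $z_j$ is strictly the largest, so the sets $E_j$ are disjoint.

Fix a smooth $F$ that vanishes on $(-\infty,1]$, is constant on $[3,\infty)$, and has $0\le F'\le R$ and $F'(2)=R$. Define
\[
\psi=\sum_jF(f_j),\qquad X=-\mathcal{L}\psi,\qquad g_1=-X.
\]
We first bound $X$. Let $\nu$ be the number of coordinates exceeding $a_0$. The function $X$ vanishes unless $1\le f_j\le3$ for some $j$. In that case $\nu\ge1$ and
\[
X=F'(f_j)\,(z\cdot\nabla f_j+\Delta\ell_j)-F''(f_j)|\nabla f_j|^2.
\]
Evaluate $r_i'$ and $r_i''$ at $z_i-a_0$, and let all sums run over $i\ne j$. Then
\begin{align*}
z\cdot\nabla f_j&=a_0\Big(1-\frac{\sum r_ir_i'}{\ell_j}\Big)+f_j+\frac{1+\sum r_i\big(r_i-(z_i-a_0)r_i'\big)}{\ell_j},\\
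\Delta\ell_j&=\frac{\sum\big((r_i')^2+r_ir_i''\big)}{\ell_j}-\frac{\sum(r_ir_i')^2}{\ell_j^3}.
\end{align*}
By Cauchy--Schwarz, $\sum r_i\le\sqrt\nu\,\ell_j$. So the coefficient of $a_0$ is at most $\sqrt\nu$ in absolute value, and every other term is $O(\sqrt\nu)$. Thus, everywhere and uniformly in $d$,
\[
|X|\le B\sqrt\nu,\qquad B=R\beta+C.
\]
In particular $X$ is bounded, $\E X=0$, and the field in~\eqref{e:field} is $\xi_1=\nabla\psi$, with $|\xi_1|\le\sqrt2$.

Now choose
\[
d=\Big\lfloor\frac{e^{-B^2/2}}{5\,\tail(a_0)}\Big\rfloor\ge p^{-(1-R^2)}e^{-C\beta}.
\]
Since $\mathbb{P}(\nu=i)\le(d\,\tail(a_0))^i/i!$, we obtain $\E[e^{X^2/2}\one_{X\ne0}]\le e^{1/5}-1<1/4$. For all real $u$ and $x$,
\[
e^{ux}-1-ux\le4\,(e^{u^2/2}-1)\,e^{x^2/2}\,\one_{x\ne0}.
\]
For $|u|\le1$ this follows by bounding the left side by $u^2e^{|x|}\le u^2e^{1/2}e^{x^2/2}$. For $|u|\ge1$, bound it by $e^{|ux|}\le e^{u^2/2}e^{x^2/2}$. Taking expectations gives $\E e^{uX}\le e^{u^2/2}$, so Assumption~\ref{a:lf} holds.

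Let $g^0\equiv1$. Let $g^{1,j}=\phi(f_j)$, where $\phi$ is smooth and nonincreasing, equals $1$ on $(-\infty,1]$, and has $\phi(2)=0>\phi'(2)$. Its failure domain is $\G_j=\{f_j>2\}$. On $\partial\G_j$ we have $\nn\cdot\xi_1=R|\nabla f_j|\ge R$. The set $\G_j$ is contained in $\{z_j>a\}$, and the two agree when all other coordinates are at most $a_0$. Since $d\,\tail(a_0)\le1/5$, it follows that $4p/15\le\gamma(\G_j)\le p/3$. With $j$ uniform, \eqref{e:search} applies with $q=1/d$ and gives $N\ge d/3$.\qed

\paragraph{Remark on the Pearson correlation.}
In the setting of part a, keep $g^0=a'-z_1$, but take $g^1=g^0-\beta^3(\zeta(y)-t)_+$ with $t=a-2\beta^{-2}$. The perturbation tends to zero in $L^2(\gamma)$, so the correlation with the low-fidelity model tends to one. The failure probability is at most $\tail(a')+\tail(t)<p$. It exceeds $p/4$ by the argument for~\eqref{e:large}, since $g^1<0$ when $\zeta\ge a$ and $z_1>a'-2\beta$. Thus~\eqref{e:search} gives $N\ge c/(\beta p)$.

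\section{Proof of Theorem~\ref{thm:mfis}}
\label{app:mfis}

The flux of $\xi_\alpha$ into $\G$ is the integral of the control variate over $\G$, and isoperimetry forces this flux to be large. We localize this observation to the part of $\G$ outside $D$. Let $\alpha$ satisfy~\eqref{e:corr}, write $W=\alpha\cdot X$ and $t=\beta^{-5/2}$, and let $\sigma$ be the Gaussian surface measure on $\partial\G$.

\paragraph{Step 1: flux and perimeter.}
For Lipschitz $\chi:\reals^d\to[0,1]$, the divergence theorem and~\eqref{e:field} give
\begin{equation}
R\int_{\partial\G}\chi\,d\sigma\le\int_{\partial\G}\chi\,\nn\cdot\xi_\alpha\,d\sigma=\int_\G(\chi W-\nabla\chi\cdot\xi_\alpha)\dg.
\label{e:flux}
\end{equation}
For unbounded $\G$, insert compactly supported cutoffs increasing to one, with gradients tending uniformly to zero. The boundary integral converges monotonically, and the last integral converges by domination. Taking $\chi=1$ and using~\eqref{e:mean} gives
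\begin{equation}
\operatorname{Per}(\G)\le I(p)/R=\beta p/R.
\label{e:per}
\end{equation}

For large $\beta$ we have $p\le\tail(\beta-1)$. By (G3), every subset of $\G$ then has perimeter at least $\beta-1$ times its measure. The coarea formula for $\chi\one_\G$ yields
\[
(\beta-1)\int_\G\chi\dg\le\int_{\partial\G}\chi\,d\sigma+\int_\G|\nabla\chi|\dg.
\]
Combining this with~\eqref{e:flux},
\begin{equation}
R(\beta-1)\int_\G\chi\dg\le\int_\G\chi W\dg+(\Lambda+1)\|\nabla\chi\|_\infty\,p.
\label{e:local}
\end{equation}

\paragraph{Step 2: the size of $D$.}
Average $\E e^{u\cdot X}\le e^{|u|^2/2}$ over a centered Gaussian $u$ with covariance $s$ times the identity. This gives $\E e^{s|X|^2/2}\le(1-s)^{-M/2}$ for $0<s<1$. With $s=1-\beta^{-2}$ we obtain
\[
\gamma(A)\le e^{1/2}\beta^Me^{-(R\beta-\beta^{4/5})^2/2}.
\]
Markov's inequality gives $\gamma(D)\le e^{2\beta}\gamma(A)$, which proves the second bound of the theorem.

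\paragraph{Step 3: the cutoff.}
If $\gamma(A)=0$, then~\eqref{e:local} with $\chi=1$ forces $P_f=0$. Otherwise $V$ is smooth and $0<V<1$. Differentiating the Gaussian kernel gives
\[
\nabla V(z)=(e^{2t}-1)^{-1/2}\,\E\big[Z\,\one_A(e^{-t}z+\sqrt{1-e^{-2t}}\,Z)\big].
\]
By~\eqref{e:mean}, $|\nabla V|\le(2t)^{-1/2}I(V)$. Hence $\Theta=\sqrt{2\log(1/V)}$ is $\beta^{5/4}$-Lipschitz. Choose
\[
\chi=\min\{1,(\Theta/\sqrt\beta-1)_+\}.
\]
Then $|\nabla\chi|\le\beta^{3/4}$, $\chi=1$ outside $D$, and $V<e^{-\beta/2}$ wherever $\chi>0$.

\paragraph{Step 4: the cutoff removes most of $\G\cap A$.}
Let $E=\G\cap A\cap\{\chi>0\}$. Since $E\subset A$,
\[
\int(T_{t/2}\one_E)^2\dg=\int_ET_t\one_E\dg\le\int_EV\dg\le e^{-\beta/2}p.
\]
Use Cauchy--Schwarz on $\G$, and use (G4) and~\eqref{e:per} on $\G^c$. This gives
\[
\gamma(E)\le\int_\G T_{t/2}\one_E\dg+\int_{\G^c}T_{t/2}\one_\G\dg\le e^{-\beta/4}p+\sqrt t\,\beta p/R\le C\beta^{-1/4}p.
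\]
By~\eqref{e:mean} applied to $E\cap\{W>0\}$, we have $\int_EW_+\dg\le I(C\beta^{-1/4}p)=O(\beta^{3/4}p)$. Outside $A$ we have $W<R\beta-\beta^{4/5}$. Therefore
\[
\int_\G\chi W\dg\le(R\beta-\beta^{4/5})\int_\G\chi\dg+C\beta^{3/4}p.
\]
Substituting into~\eqref{e:local} gives $(\beta^{4/5}-R)\int_\G\chi\dg\le C\beta^{3/4}p$. Since $\gamma(\G\setminus D)\le\int_\G\chi\dg$, the first bound follows.

The estimator thus has bias $o(p)$ and variance at most $\gamma(D)p/N$. By Chebyshev's inequality it succeeds once $N\ge C\gamma(D)/p$.\qed

\section{Proof of Proposition~\ref{pro:flow}}
\label{app:flow}

\paragraph{Part a.}
The fields are bounded and $C^1$, so their flows are global diffeomorphisms. By monotone convergence we may assume that $\G$ is bounded. For a unit vector $\theta\in\reals^M$, let $\G_s=\Psi_{s\theta}^{-1}(\G)$ and $\mu(s)=\gamma(\G_s)\in(0,1)$. Liouville's formula, \eqref{e:field} and~\eqref{e:mean} give
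\[
\mu'(s)=\int_{\G_s}(z\cdot\xi_\theta-\operatorname{div}\xi_\theta)\dg=\int_{\G_s}\theta\cdot X\dg\le I(\mu(s)).
\]
So the derivative of $\sqrt{2\log(1/\mu(s))}$ is at least $-1$. Its initial value is at least $\beta$, which proves the claim.

\paragraph{Part b.}
The function $\alpha\cdot X$ is concave and $T_t$ preserves concavity, so $\psi_\alpha$ is concave. Let $x\notin\overline\G$, and let $x_0$ be a nearest point of $\overline\G$. Then $\nn(x_0)=(x_0-x)/|x_0-x|$, and concavity gives
\begin{equation}
\nn(x_0)\cdot\xi_\alpha(x)\ge\nn(x_0)\cdot\xi_\alpha(x_0)\ge R.
\label{e:mono}
\end{equation}

If $z\in\G$, then $u=0$ gives $b(z)=\beta$. Otherwise let $r=\dist(z,\G)$ and $s=(r+1/\beta)/R$. Choose $u$ in the lattice defining $\mathcal{U}$ with $|u-s\alpha|\le1/(2\Lambda\beta)$. By~\eqref{e:mono} and Assumption~\ref{a:lf},
\[
\nn(x_0)\cdot\xi_u(x)\ge sR-\frac1{2\beta}=r+\frac1{2\beta}.
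\]
The same bound holds when $x=x_0\in\partial\G$. Along the flow of $\xi_u$, the distance to $\G$ therefore has upper right derivative at most $-r-1/(2\beta)$ while it is positive. The trajectory from $z$ reaches $\overline\G$ before time one. It lies in $\G$ afterwards, because the field points strictly inward on $\partial\G$.

Thus $\Psi_u(z)\in\G$, and $R|u|\le r+2/\beta$. If $|u|\le\beta$, then $b(z)\ge\beta-R|u|$ by definition. If $|u|>\beta$, then $b(z)\ge(1-R)\beta>\beta-R|u|$ as well.\qed

\section{Proof of Proposition~\ref{pro:hyper}}
\label{app:hyper}

For $t>0$, the function $h_t=T_th$ is positive and smooth, with bounded derivatives. Put $F=\sqrt v\,h_t$ and $H(t)=\int F^2\dg$. Integration by parts gives
\[
H'=-2\int\nabla(vh_t)\cdot\nabla h_t\dg=-2\int|\nabla F|^2\dg+2\int h_t^2\,|\nabla\sqrt v|^2\dg.
\]
The hypothesis on $v$ says that $2|\nabla\sqrt v|^2\le v\log(1/v)$. Together with (G1), this gives
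\[
H'\le H\log H-\int F^2\log(F^2v)\dg=H\log H+2\int F^2\log\frac1{vh_t}\dg.
\]
Apply Jensen's inequality under the probability measure $F^2\gamma/H$. Since $F^2/(vh_t)=h_t$ has integral one,
\[
\int F^2\log\frac1{vh_t}\dg\le H\log\frac1H.
\]
Hence $(\log H)'\le-\log H$, so $e^t\log H(t)$ is nonincreasing. The function $H$ is continuous at zero, and the claim follows.\qed

\section{Proof of Theorem~\ref{thm:split}}
\label{app:split}

The ensemble members are independent, so it suffices to take $K=1$. Write $\sum_{(k)}$ for a sum over the particles $(z,\omega)$ of generation $k$.

\paragraph{Part a.}
A particle has $\omega/w(z)$ children on average, each of mass $w(z)$. Since $T_\tau$ preserves $\gamma$, induction gives
\begin{equation}
\E\sum\nolimits_{(k)}\omega f(z)=\int f\dg
\label{e:many}
\end{equation}
for every $k$ and every bounded $f$. Take $k=m$ and $f=\one_\G$.

\paragraph{Part b.}
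By~\eqref{e:many}, each generation after the root has $\int w^{-1}\dg$ particles on average. For all real $s$,
\[
(\beta-Rs)^2-(\beta-s)^2=2(1-R)\beta s-(1-R^2)s^2\le\kappa\beta^2.
\]
Also $(1-R)^2\le\kappa$. Proposition~\ref{pro:flow}a, which is trivial when $\gamma(\G)=0$, now gives
\[
\int w^{-1}\dg\le e^{(1-R)^2\beta^2/2}+\sum_{u\in\mathcal{U}}e^{(\beta-R|u|)^2/2}\,\gamma(\Psi_u^{-1}(\G))\le(J+1)p^{-\kappa}.
\]
Each particle costs at most $J$ evaluations. The expected cost is therefore at most $J+mJ(J+1)p^{-\kappa}\le m(J+1)^2p^{-\kappa}$.

\paragraph{Part c.}
If $P_f=0$, the estimator vanishes almost surely, so assume $P_f>0$. Let $f_k=T_{(m-k)\tau}\one_\G$. The sums $\sum_{(k)}\omega f_k(z)$ form a martingale ending at $\Q_1$.

Consider a particle $(z,\omega)$ of generation $k$ with $\nu$ children. The rounding rule gives $\Var[\nu]\le\E\nu=\omega/w(z)$. The conditional variance of the children's contribution is therefore
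\[
w^2\Big(\E\nu\,\big(T_\tau(f_{k+1}^2)-f_k^2\big)+\Var[\nu]\,f_k^2\Big)\le\omega\,w\,T_\tau(f_{k+1}^2),
\]
with all functions evaluated at $z$. Different particles reproduce independently. By~\eqref{e:many} and self-adjointness,
\begin{equation}
\Var[\Q_1]\le\int f_0^2\dg+\sum_{k=1}^m\int(T_\tau w)\,f_k^2\dg.
\label{e:var}
\end{equation}

For the first term, apply Proposition~\ref{pro:hyper} with $v=1$ and $h=\one_\G/P_f$. Since $e^{-m\tau}\le\beta^{-2}$,
\begin{equation}
\int f_0^2\dg\le P_f^{2-e^{-m\tau}}\le p^{2-\beta^{-2}}=e^{1/2}p^2.
\label{e:root}
\end{equation}

For the other terms, define
\[
b_*=(\beta-\dist(\cdot,\G))_+,\qquad w_*=e^{-b_*^2/2},\qquad v=T_\tau w_*.
\]
Both $b$ and $b_*$ take values in $[0,\beta]$, and $b\ge b_*-2/\beta$ by Proposition~\ref{pro:flow}b. Hence $w\le e^2w_*$ and $T_\tau w\le e^2v$. Since $b_*$ is $1$-Lipschitz, $|\nabla w_*|\le I(w_*)$. The concavity of $I$ then gives
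\[
|\nabla v|\le T_\tau|\nabla w_*|\le T_\tau I(w_*)\le I(v).
\]
Proposition~\ref{pro:hyper} applies to $v$ and shows that, for every $k$,
\begin{equation}
\int v\,f_k^2\dg\le\max\Big\{P_f^2,\ \int_\G v\dg\Big\}.
\label{e:each}
\end{equation}

It remains to bound the last integral. Let $Y$ and $Y'$ be independent with law $\gamma$, and put
\[
Z_\pm=\sqrt{\tfrac{1+e^{-\tau}}2}\;Y\pm\sqrt{\tfrac{1-e^{-\tau}}2}\;Y',\qquad \Gamma=b_*(Z_+)-b_*(Z_-).
\]
Then $(Z_+,Z_-)$ is a stationary Ornstein--Uhlenbeck pair at lag $\tau$. Given $Y$, the variable $\Gamma$ is an odd, $\sqrt{2\tau}$-Lipschitz function of $Y'$. By (G2), $\E e^{s\Gamma}\le e^{s^2\tau}$. When $Z_+\in\G$ we have $b_*(Z_-)=\beta-\Gamma$, so $w_*(Z_-)\le pe^{\beta\Gamma}$. H\"older's inequality with exponent $\beta^2$ gives
\[
\int_\G v\dg=\E[\one_\G(Z_+)w_*(Z_-)]\le p\,P_f^{1-\beta^{-2}}\big(\E e^{\beta^3\Gamma}\big)^{\beta^{-2}}\le p^2e^{1/2}e^{\beta^4\tau}=e^{3/2}p^2.
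\]
Combining this with~\eqref{e:var}--\eqref{e:each} yields $\Var[\Q_1]\le(e^{1/2}+e^{7/2}m)p^2\le34mp^2$.\qed

\end{document}
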